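# Learning a convex body when only the output unit has a teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of $m$ threshold units followed by an AND unit accepts a convex polyhedron. The projection model of [M] teaches such a network a convex body $K\subset\mathbb R^d$ by giving each hidden unit its own teacher. We ask what happens if the network is told only whether each input belongs to $K$, and corrects each mistake by the smallest possible change.

We show that for $d\ge2$ there are exactly two possibilities. If $K$ is a polytope with at most $m$ facets, the network converges almost surely to an exact representation of $K$, and its expected error is $O(1/n)$ uniformly in the initial state. For every other convex body the process is uniformly ergodic, and almost every orbit accumulates at every $m$–tuple of supporting halfspaces. In both cases a stopping rule yields an approximation of $K$ with no hidden teachers.

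## 0 – Introduction

In the projection model ([M], chapter 2) a unit which gives a wrong answer is projected onto the hyperplane orthogonal to the input. Corollary 2.3 of that chapter applies the model to convex sets in the unit ball. One first constructs an approximating polytope, and then lets each of its facets teach one hidden unit. Thus, the desired behavior of the hidden layer must be known in advance.

We ask whether the hidden teachers are needed. Suppose that the network sees only the correct output. If it rejects a point of $K$, every silent unit is to blame. If it accepts a point outside $K$, it cannot tell which unit is to blame, so it corrects the least confident one.

There are reasons to expect this rule to fail. Several units may compete for one facet while another facet has none. A unit may be hidden behind the others and receive no corrections, and a unit which is already in place may be blamed for a neighbor's mistake. Nevertheless, we show that in dimension at least two none of these situations is a trap. No general position assumption is imposed on $K$, and the student may have any number of redundant units.

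The ingredients of the rule are classical. The projection step goes back to Agmon [A] and to Motzkin and Schoenberg [MoS]. Blaming the least confident unit is Ridgway's Madaline rule ([R], see also [WL]), and moving to the nearest correct state is the idea behind the 0–temperature Gibbs process of Kim and Sompolinsky [KS], who simulated it on multilayer networks. For polyhedra, the closest rule is the Polyceptron of Manwani and Sastry [MaS], which takes Perceptron steps and whose convergence they left open. Other algorithms for learning polyhedra, such as those of [GKKN], work on a stored sample. We know of no earlier global convergence theorem for a rule of this type with a general polytope as the teacher, nor of a description of its behavior for a general convex body.

The passage from accessibility to recurrence follows chapters 3 and 4 of [M]. Bouton and Pagès [BP] combined accessibility with Doeblin's condition in their study of vector quantization.

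The first section contains the model and the results. The second, which is the main part of the proof, shows how suitable inputs steer the network. In the third we construct a Lyapunov function near the correct states, and in the fourth we complete the proofs.

## 1 – The model and the main results

Let $V\subset\mathbb R^d$ be open and convex. The inputs $(x_n)$ are i.i.d., with a law $\nu$ on $V$ which has a positive continuous density. The teacher is a compact convex set $K\subset V$ with nonempty interior. As in [M], we assume that $K$ lies in the open ball $B_1(0)$, and we add to each input the coordinate $-1$. For $x\in\mathbb R^d$ and $s\in\mathbb R^{d+1}$ put
$$\hat x=\frac{(x,-1)}{\sqrt{1+|x|^2}},\qquad s(x)=\langle s,\hat x\rangle .$$
Thus $s(x)$ has the sign of an affine function of $x$, and
$$\langle\hat x,\hat y\rangle>0\quad\text{for } x,y\in B_1(0).\tag{1.1}$$

A *unit* is a point $s$ of the sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Its projection at $x$ is
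$$P_xs=\frac{s-s(x)\hat x}{\sqrt{1-s(x)^2}} .$$
A *state* is an unordered $m$–tuple of units $S=(s_1,\dots,s_m)$, repetitions allowed. It accepts $x$ if $s_j(x)>0$ for every $j$. The process $(S_n)$ changes its state only after a mistake:

* If $x\in K$ is rejected, every $s_j$ with $s_j(x)<0$ is replaced by $P_xs_j$.
* If $x\notin K$ is accepted, one $s_j$ for which $s_j(x)$ is minimal is replaced by $P_xs_j$.

The state space $X$ consists of the states in which $\inf_Vs_j\le0$ for every $j$. This is no restriction when $V=\mathbb R^d$. The space $X$ is compact, and the process remains in it because $P_xs$ vanishes at $x$.

Let $\mathcal E(S)$ be the probability that $S$ makes a mistake. It is a continuous function of $S$, and $S$ is called *correct* if $\mathcal E(S)=0$. A unit *supports* $K$ if $\min_Ks=0$, and a state is *circumscribed* if all its units support $K$.

**Theorem 1.1.** *Let $d\ge2$.*

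a. *If $K$ is a polytope with at most $m$ facets, then for every $S_0\in X$ the process converges almost surely to a correct state. Moreover, there is a constant $C=C(K,\nu,m)$ such that for every $S_0\in X$ and $n\ge1$,*
$$\mathbb E\,\mathcal E(S_n)\le C/n .$$
*In particular, the expected number of mistakes in $n$ steps is $O(\log n)$.*

b. *Otherwise, the process has a unique stationary law, to which it converges in total variation exponentially fast, uniformly in $S_0\in X$. Almost surely, every circumscribed state is a limit point of $(S_n)$.*

In the second case the network comes arbitrarily close, infinitely often, to the best circumscribed approximation of $K$. It also collapses infinitely often to almost a single halfspace, no matter how wide it is. It is therefore natural to freeze it after a long run of correct answers, as suggested for another model in chapter 3 of [M].

Let $e_m$ be the infimum of $\nu(P\setminus K)$ over the intersections $P\supset K$ of $m$ halfspaces. By Dudley's theorem [D], $K$ is contained in a polytope with $O(\eta^{-(d-1)/2})$ facets at Hausdorff distance at most $\eta$ from it. Hence $e_m=O(m^{-2/(d-1)})$.

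**Corollary 1.2.** *Let $d\ge2$, $2e_m<\varepsilon<1$ and $0<\rho<1$. Let $n_j$ be the least integer with $(1-\varepsilon)^{n_j}\le\rho/(2j^2)$. Freeze the network if, after its first $j-1$ mistakes, it gives $n_j$ consecutive correct answers. Then for every $S_0\in X$ the network freezes almost surely, and with probability at least $1-\rho$ its error is at most $\varepsilon$.*

**Example 1.3:** Theorem 1.1 fails for $d=1$. Let $V=(-1,1)$ and $K=[a,b]$, and assume that every unit is a positive multiple of some $(1,\theta)$ with $\theta\in V$. Since $1+\theta x>0$, its projection at $x$ is a positive multiple of $(1,x)$. Hence the network always accepts a right half–line, and for every $m$ its error is at least $\min\{\nu(K),\nu((b,1))\}$.

The restriction to $X$ cannot be dropped either. If $V=B_{1/4}(0)$ and one unit vanishes at a point of $V$, then a unit equal to $(0,-1)$ is never the least confident one, so it never moves.

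## 2 – Steering the network

From here on $d\ge2$. A closed set $M\subset X$ is *invariant* if the process which starts in $M$ remains there almost surely. The object of this section is the following:

**Proposition 2.1.** *Every nonempty closed invariant set $M$ contains either a correct state or all the circumscribed states.*

The idea is to push one unit into $K$ with inputs from outside, and back again with inputs from inside. We first use such moves to detach all the units from the facets of $K$. Once this is done, every unit which is not hidden can be carried around $K$. Gathering these units in one place exposes the hidden ones.

We begin with some notation. Let
$$K^*=\{s\in\mathbb R^{d+1}: s\ge0\text{ on }K\},$$
and let $M_*$ be the set of states in $M$ whose units all belong to $K^*$. Faces of $K$ of dimensions $d-1$ and $d-2$ are called *facets* and *ridges*. The *normal* $t_F$ of a facet $F$ is the unit in $K^*$ which vanishes on $F$. There are at most countably many facet normals.

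An element of $K^*$ which vanishes at a relative interior point of a face vanishes on that face. A unit in $K^*$ which vanishes on a ridge and at one more point of $K$ is a facet normal.

Given a state in $M$, we say that its unit $s$ *can be moved* to $s'$ if replacing one copy of $s$ by $s'$ gives a state in $M$. Here nonzero vectors are identified with their normalizations. The unit $s$ is *loose at* $x\in V\setminus K$ if $s(x)=0$ and all the units different from $s$ are positive at $x$. It is *loose* if there is such an $x$.

Since $M$ is closed and $\nu$ has a positive density, we may apply the rule at prescribed inputs by taking limits. In particular, a point of $\partial K$ may be given either label. Suppose that, apart from one copy of $s$, all the units belong to $K^*$. Then the following moves are available.

**M1.** If $x\in K$ and $-1<s(x)<0$, then $s$ can be moved to $P_xs$.

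**M2.** If $x\in V\setminus\operatorname{int}K$, $0<s(x)<1$, and $s(x)<s_j(x)$ for every $s_j\ne s$, then $s$ can be moved to $P_xs$.

**M3.** Let $s(x)=0$ and let $\eta>0$ be small enough. If $x\in\operatorname{int}K$, then $s$ can be moved to $s+\eta\hat x$. If $s$ is loose at $x$, it can be moved to $s-\eta\hat x$.

To obtain M3, apply M1 or M2 at the point $y$ for which $\hat y$ is proportional to $\hat x-\eta s$ or $\hat x+\eta s$, respectively.

Let $\pi$ be the nearest point map onto $K^*$. The polar cone of $K^*$ is $\{-\lambda\hat y:\lambda\ge0,\ y\in K\}$, so every $s\notin K^*$ has an orthogonal decomposition
$$s=\pi s-\lambda\hat y,\qquad \lambda>0,\quad y\in K,\quad (\pi s)(y)=0 .\tag{2.1}$$
It follows that $y$ minimizes $s$ on $K$. If $s\ge0$ at some point of $K$, then $\pi s\ne0$ by (1.1), and the single input $y$ takes $s$ to $\pi s$.

**Lemma 2.2.** *$M_*$ is nonempty.*

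**Proof:** After one generic input from $K$, every unit is nonnegative somewhere on $K$. Further inputs from $K$ preserve this property and do not move units in $K^*$. Now apply (2.1) to the units one after the other. $\diamond$

**Lemma 2.3.** *Let $s$ be a unit of a state in $M_*$, and let $\mathcal R$ be a finite family of ridges.*

a. *Assume that $s$ vanishes at a point $p\in K$ which belongs to no member of $\mathcal R$, and that $s$ is loose at a point $x$ close enough to $p$. Then there are arbitrarily small $\eta>0$ such that $s$ can be moved to $s'=\pi(s-\eta\hat x)$, where $s'\ne s$, $s'$ is not a facet normal, and $s'$ vanishes identically on no member of $\mathcal R$.*

b. *If $s$ is the normal of a facet which is not a polytope, then such $p$ and $x$ exist.*

**Proof:** By M3 and (2.1), $s$ can be moved to $\pi(s-\eta\hat x)$ for every small $\eta>0$. If this vector were a multiple of $s$, then (2.1) and $s(x)=0$ would give $x\in K$. Hence the normalized vectors form a continuous curve which tends to $s$ as $\eta\to0$ and never equals $s$. Such a curve takes uncountably many values, so we may choose $\eta$ for which $s'$ is not a facet normal.

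Since $s-\eta\hat x$ is negative at $p$, the unit $s'$ vanishes at a point $y$ which minimizes $s-\eta\hat x$ on $K$. Therefore
$$s(y)-\eta\langle\hat x,\hat y\rangle\le-\eta\langle\hat x,\hat p\rangle,$$
and so $|\hat y-\hat x|\le|\hat p-\hat x|$. If $x$ is close enough to $p$, then $y$ belongs to no member of $\mathcal R$. As $s'$ is not a facet normal, it cannot vanish identically on any of them. This proves (a).

For (b), let $s=t_F$. The members of $\mathcal R$ and the hyperplanes of the units different from $s$ meet $F$ in finitely many proper faces. These do not cover the relative boundary of $F$, since $F$ is not a polytope. Take an uncovered boundary point $p$ and a nearby $x\in\operatorname{aff}F\setminus F$. $\diamond$

Let $R$ be a ridge contained in a facet $F$. The vectors which vanish on $R$ form a plane. Let $t_F,\tau$ be an orthonormal basis of this plane with $\tau\ge0$ on $F$, and put $s_\alpha=t_F\cos\alpha+\tau\sin\alpha$. The units in $K^*$ which vanish on $R$ form an arc
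$$I_R=\{s_\alpha:0\le\alpha\le\beta\},\qquad 0\le\beta<\pi .$$
If $R$ lies in a second facet, then $\beta>0$ and $s_\beta$ is its normal. No interior point of the arc is a facet normal. We call a facet *polytopal* if it is a polytope.

**Lemma 2.4.** *In a state of $M_*$, let $s_\alpha$ be the unit on $I_R$ with the largest angle.*

a. *It can be moved to $s_\beta$.*

b. *If $R$ lies in no polytopal facet other than $F$, it can be moved to an element of $K^*$ which is not a facet normal and lies outside any prescribed finite union of arcs $I_{R'}$.*

**Proof:** Fix a relative interior point $p$ of $R$. Put $\dot s_\alpha=s_{\alpha+\pi/2}$, and let $\hat x$ be proportional to $\hat p-\delta\dot s_\alpha$, where $\delta>0$ is small. Then $s_\gamma(x)$ has the sign of $\sin(\alpha-\gamma)$, and the units outside $I_R$ are positive near $p$. Hence $s_\alpha$ is loose at $x$, provided that $x\notin K$.

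If $\alpha<\beta$, then $s_\beta(x)<0$, so $x\notin K$. By M3 the unit can be moved to $s_\alpha+\eta\delta\dot s_\alpha-\eta\hat p$, and the input $p$ then takes it to $s_\alpha+\eta\delta\dot s_\alpha$. Thus its angle can be increased as long as it is smaller than $\beta$. Since $M$ is closed, (a) follows.

For (b) we may assume that $\alpha=\beta$. If $R$ lies in a second facet, that facet is not polytopal and Lemma 2.3.b applies. Otherwise $x\notin K$. Indeed, $x\in K$ would make $s_\beta$ a facet normal, so that $\beta=0$ and $x\in F$, contrary to $\tau(x)<0$.

Apply Lemma 2.3.a with the prescribed ridges other than $R$. The resulting $s'$ is not in $I_R$ either, because the point nearest to $s_\beta-\eta\hat x$ in the cone over $I_R$ is $s_\beta$, whereas $s'\ne s_\beta$. $\diamond$

A state in $M_*$ is called *free* if none of its units is a facet normal.

**Lemma 2.5.** *If $M$ contains no correct state, it contains a free state.*

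**Proof:** Choose a state in $M_*$ for which the family $\mathcal F$ of polytopal facets whose normals are units has maximal cardinality. Let $\Lambda$ be the union of the finitely many arcs $I_R$, where $R$ is a ridge of a member of $\mathcal F$. Among the states in $M_*$ with this family $\mathcal F$, choose one with the fewest units in $\Lambda$.

For each $F\in\mathcal F$ call one copy of $t_F$ the *guard* of $F$, and call the other units in $\Lambda$ *extra*. A ridge is *outer* if it lies in exactly one member of $\mathcal F$. Two members are adjacent if they share a ridge.

*Step 1: every connected component of $\mathcal F$ has an outer ridge.* Assume that some component has none. Let $Z$ be the union of its members, and $Y$ the union of their faces of dimension at most $d-3$. Then $Z$ is closed, and it is a neighborhood in $\partial K$ of every point of $Z\setminus Y$. The set $\partial K\setminus Y$ is connected, since radial projection maps $Y$ into finitely many subspheres of codimension at least two. Hence $Z=\partial K$, and the state is correct, which is a contradiction.

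*Step 2: there are no extra units.* Assume first that the arc of an outer ridge contains an extra unit. We may take it to be the unit with the largest angle. By Lemma 2.4 it can be moved either to the normal of a new polytopal facet, or to a point outside $\Lambda$ which is not a facet normal. Both contradict the choice of the state.

If there is an extra unit elsewhere, Step 1 provides a chain
$$R_0\subset F_1\supset R_1\subset F_2\supset\dots\subset F_j\supset R_j,\qquad F_i\in\mathcal F,$$
in which $R_0$ is outer and $I_{R_j}$ contains an extra unit. Take a shortest such chain. Its facets and ridges are distinct, and the arcs $I_{R_i}$ with $i<j$ contain only guards.

Move the guard of $F_1$ along $I_{R_0}$, either to a new polytopal facet or out of $\Lambda$. By Lemma 2.4.a, the guard of $F_2$ can now be moved to $t_{F_1}$, then the guard of $F_3$ to $t_{F_2}$, and so on. Finally, the extra unit on $I_{R_j}$ which is nearest to $t_{F_j}$ can be moved to $t_{F_j}$. Every member of $\mathcal F$ has a guard again, and we reach the same contradiction.

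*Step 3: releasing the guards.* By Step 1 we can order $\mathcal F$ so that each $F$ has a ridge $R_F$ which is outer or is shared with an earlier member. These ridges are distinct. We move the guards in this order, keeping each one off the arcs of the later ridges.

When the turn of $F$ comes, its guard is the only unit on $I_{R_F}$. Hence it is loose at the points of $\operatorname{aff}F\setminus F$ near a relative interior point of $R_F$. Lemma 2.3.a moves it to a unit which is not a facet normal and lies on none of the later arcs.

All the remaining facet normals belong to facets which are not polytopal, and Lemma 2.3.b removes them. $\diamond$

**Lemma 2.6.** *In a free state, a loose unit can be moved to any unit which supports $K$.*

**Proof:** Fix the other $m-1$ units, and let $A$ be the closed set of positions to which the loose unit can be moved. Put
$$U=\{s\in\mathbb S^d:\min_Ks<0<\max_Ks\}.$$
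This open set is homeomorphic to $\mathbb S^{d-1}\times(0,1)$, hence connected, and its closure contains every supporting unit. It is enough to prove that $U\subset A$.

*Step 1: $A$ meets $U$.* Assume that it does not. Fix $o\in\operatorname{int}K$. Then every element of $A$ which is positive at $o$ belongs to $K^*$.

Let the unit be loose at $x_0$, let $q$ be the point at which $[x_0,o]$ enters $K$, and put $x_r=(1-r)x_0+rq$. The fixed units are positive at $x_r$ for $0<r\le1$.

We claim that for every $r\in[0,1]$ some $s^r\in A\cap K^*$ vanishes at $x_r$. For $r=0$ take the given unit. If $s^r$ exists and $r<1$, then M2 applies to it at $x_{r'}$ for every $r'$ slightly larger than $r$. The result is still positive at $o$, so it serves as $s^{r'}$. The set of admissible $r$ is closed, and the claim follows.

Suppose that $q$ is not a relative interior point of a facet. Then $s^1$ is loose at points $x$ arbitrarily close to $q$. The vector $s^1-\eta\hat x$ is negative at $q$, so it belongs to $A\cap U$, a contradiction.

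Suppose next that $q$ is a relative interior point of a facet $F$, and take $r<1$ close to $1$. Then $s^r(q)$ is positive and small, while $s^r(o)$ is bounded away from $0$. By M2, $P_ys^r\in A\cap K^*$ for all $y\in F$ near $q$. This forces $P_ys^r=t_F$, so $\hat y$ is parallel to the component of $s^r$ orthogonal to $t_F$. That can hold for only one $y$, whereas $\dim F\ge1$.

*Step 2: $A$ contains $U$.* Since the state is free, each fixed unit vanishes in $K$ on a set of dimension at most $d-2$. When this set is a ridge, the units vanishing on it form a great circle. Let $U'$ be $U$ with these finitely many circles removed. By (1.1), a move $s\mapsto s+\eta\hat x$ with $x\in\operatorname{int}K$ makes $s$ positive at its zeros in $K$. Hence $A$ meets $U'$.

We show that $A$ contains every component of $U'$ which it meets. If not, there is a unit $z\notin A$ with a nearest point $s\in A$ such that $s\in U'$ and $|z-s|<1$. Let $D=K\cap\{s=0\}$. No move in M3 brings $s$ closer to $z$. Therefore $z\le0$ on the relative interior of $D$, and $z\ge0$ wherever $s$ is loose.

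Since $s\in U'$, each fixed unit vanishes in $D$ on a set of dimension at most $d-3$, which is empty if $d=2$. So all the fixed units are positive on a dense subset of the relative boundary of $D$. At these points both inequalities hold by continuity. Thus $z$ vanishes on the relative boundary of $D$, and $z=\pm s$, a contradiction.

If $d\ge3$, then $U'$ is connected and dense in $U$, and we are done.

If $d=2$, each circle is $\{s:s(p)=0\}$ for a point $p\in\partial K$. Let $s\in A\cap U$ lie on exactly one circle. Then $p$ is one end of the chord $D$, and the fixed units are positive at the other end. Apply M3 at an interior point of the chord, and at a point just beyond its other end. By (1.1), we obtain points of $A$ near $s$ on both sides of the circle. Any two points of $U'$ are joined by a path in $U$ which crosses the circles finitely many times, one circle at a time. Hence $U\subset A$. $\diamond$

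**Proof of Proposition 2.1:** Assume that $M$ contains no correct state, so that it contains a free one. Let $\mathcal G$ be the set of supporting units which touch $K$ at a single point. It is dense among the supporting units, because the support function of $K$ is differentiable almost everywhere. It contains no facet normals.

For $u\in\mathcal G$ put $V_u=V\cap\{u>0\}$. We use the following observation:

$(*)$ *If some unit of a free state vanishes at a point of $V_u$, then some unit different from $u$ is loose.*

Indeed, the accepted part of $V_u$ is then a proper convex subset of $V_u$ which contains $\operatorname{int}K$. Its boundary in $V_u$ contains a relatively open piece of the hyperplane of some unit. A generic point of that piece lies outside $K$ and on no other hyperplane.

Move loose units to $u$, by Lemma 2.6, until no unit different from $u$ is loose. By $(*)$ the remaining units are positive on $V_u$. They are also positive at the contact point of $u$, since $u$ is the only unit which vanishes there and is positive on $V_u$. Thus $M$ contains a state consisting of a stack of $r\ge0$ copies of an element of $\mathcal G$, and of units which are strictly positive on $K$. Choose such a state with $r$ maximal.

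The stack can be transferred to any $u'\in\mathcal G$. If $u'$ has a different contact point, the copies of $u$ remain loose near their own contact point while we move them one by one. If the contact point is the same, we make two transfers.

Assume that $r<m$, and let $s$ be a unit outside the stack. Since $\inf_Vs\le0$, there are points $y_n\in V$ with $0<s(y_n)\to0$, and we may assume that $\hat y_n\to z$. Some supporting unit has a positive inner product with $z$. Indeed, if $z=\hat y$, one of any two opposite supporting units does, and if $z=(e,0)$, we take the one with inner normal $e$. Transfer the stack to some $u\in\mathcal G$ with $\langle u,z\rangle>0$.

Suppose that no unit vanishes in $V_u$. For large $n$, the point $y_n$ is then accepted, lies outside $K$, and satisfies $s(y_n)<u(y_n)$. A generic input near $y_n$ moves a unit outside the stack by $O(s(y_n))$. This unit remains positive on $K$, and it now vanishes in $V_u$.

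So in any case $(*)$ applies, and Lemma 2.6 adds a unit to the stack. This contradicts the choice of $r$. Hence $(u,\dots,u)\in M$ for every $u\in\mathcal G$.

Finally, let $u_1,\dots,u_m\in\mathcal G$. The open convex set $O=V\cap\bigcap_j\{u_j>0\}$ contains $\operatorname{int}K$ and some point $x\notin K$. Choose $u\in\mathcal G$ with $u(x)<0$. Its hyperplane meets $O$, so $u$ is loose whenever the other units are among $u,u_1,\dots,u_m$. Moving the copies of $u$ one at a time gives $(u_1,\dots,u_m)\in M$. The proposition follows by density. $\diamond$

## 3 – A stochastic Lyapunov function

In this section $K$ is a polytope with facets $F_1,\dots,F_k$ and normals $t_1,\dots,t_k$, where $k\le m$. The letters $c,C$ denote positive constants which depend only on $K,\nu,m$, and $|\cdot|$ also denotes Lebesgue measure. Put
$$\rho_{ij}=\min\{|s_j-t_i|,1\},\qquad\theta_i=\min_j\rho_{ij},\qquad\theta=\max_i\theta_i,$$
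$$\Psi_i=\Big(\sum_j\rho_{ij}^{-1}\Big)^{-1},\qquad v(s)=|K\cap\{s<0\}|,$$
where $\Psi_i=0$ if $\theta_i=0$. Note that $\theta_i/m\le\Psi_i\le\theta_i$ and that $v$ is Lipschitz. The reason for using $\Psi_i$ rather than $\theta_i$ is that it records progress no matter which of the units near $t_i$ is corrected.

For $\kappa>0$ let
$$L(S)=\sum_i\Psi_i+\kappa\sum_jv(s_j).$$
This continuous function vanishes exactly on the correct states. Indeed, the units of a correct state belong to $K^*$, and if $t_i$ were not among them, they would all be positive near a relative interior point of $F_i$.

**Lemma 3.1.** *There are $\kappa,\delta>0$ with the following property. If $L(S)<\delta$, $S'$ is the next state, and $\Delta$ is the total displacement of the units in this step, then*
$$\mathbb EL(S')\le L(S)-cL(S)^2,\qquad\mathcal E(S)\le CL(S),\qquad\mathbb E\Delta\le CL(S)^{1+1/d}.$$

**Proof:** We assume that $\theta$ and all the $v(s_j)$ are smaller than a small constant, and choose $\kappa$ and $\delta$ at the end.

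Note that $|P_xs-s|\le2|s(x)|$. Also, if $s,t$ are units with $|s-t|\le1$ and $s(x)t(x)\le0$, then $\langle s,t\rangle\ge1/2$ and, as in [M], $\langle P_xs,t\rangle\ge\langle s,t\rangle/\sqrt{1-s(x)^2}$. Hence
$$|P_xs-t|^2\le|s-t|^2-\tfrac12s(x)^2 .\tag{3.1}$$

*Step 1: wrongly accepted inputs.* If $x\notin K$ is accepted, then $t_l(x)>-\theta$ for every $l$, and $t_l(x)<0$ for some $l$. The first condition confines $x$ to a fixed compact neighborhood of $K$ in $V$. So these mistakes have probability at most $C\theta$. The unit nearest to $t_l$ has a value smaller than $\theta$ at $x$. Therefore the corrected unit satisfies $0<s_j(x)<\theta$, and it moves by at most $2\theta$.

*Step 2: the volumes.* Let $s$ be a unit with $v=v(s)>0$. Consider the affine function $g(y)=-\sqrt{1+|y|^2}\,s(y)$, the cap $Z=K\cap\{g>0\}$ and its depth $h=\max_Kg$. The function $g$ is 1–Lipschitz. Shrinking $K$ by the factor $h/3$ towards a maximum point of $g$ gives a subset of $Z$, so
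$$h\le Cv^{1/d}.\tag{3.2}$$

Let $\gamma=\min_{x,y\in K}\langle\hat x,\hat y\rangle$, which is positive by (1.1). After an input $x\in Z$, the new cap is contained in $Z\cap\{g>\gamma g(x)/\sqrt2\}$.

Shrinking $Z$ by the factor $1/2$ towards the maximum point shows that $x\in Z$ and $g(x)\ge h/2$ with probability at least $cv$. Such an input removes $Z\cap\{g\le\gamma h/3\}$ from the cap. This set has volume at least $(\gamma/3)^dv$, as is seen by shrinking $Z$ towards a zero of $g$ in $K$. Together with Step 1, we obtain for every unit
$$\mathbb Ev(s')\le v(s)-cv(s)^2+C\theta^2.\tag{3.3}$$

*Step 3: the increase of $\Psi_i$.* By (3.1), $\rho=\rho_{ij}$ can increase only if $\rho<1$ and $s_j$ is corrected at an accepted point $x\notin K$ with $t_i(x)>0$. By Step 1, such a point satisfies
$$0<t_i(x)<\theta+\rho,\qquad-\theta<t_l(x)<0\quad\text{for some }l\ne i .$$
Since $t_i$ and $t_l$ are linearly independent, this event has probability at most $C\theta(\theta+\rho)$.

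As a function of $\rho$, $\Psi_i$ is concave, with derivative at most $\min\{1,\theta^2/\rho^2\}$. So it increases by at most $2\theta\min\{1,\theta^2/\rho^2\}$. Multiplying the two bounds and summing over $j$, the expected increase of $\Psi_i$ is at most $C\theta^3$.

*Step 4: the decrease of $\Psi_i$.* Assume that $\theta_i>0$, and write $s_j=w_j+a_jt_i$ with $w_j\perp t_i$. Since $v(s_j)$ is small, $s_j$ is bounded away from $-t_i$. Hence $c\rho_{ij}\le|w_j|\le\rho_{ij}$.

Fix a closed $(d-1)$–dimensional ball in the relative interior of $F_i$. A nonzero vector in $t_i^\perp$ vanishes on a nowhere dense subset of it. By compactness of the set of $m$–tuples of unit vectors in $t_i^\perp$, the ball contains a point $q$ with $|w_j(q)|\ge c|w_j|$ for every $j$. Therefore there are a constant $c_0>0$ and a ball $B\subset V$ of fixed radius centered at $q$, such that $K\cap B=\{t_i\ge0\}\cap B$ and
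$$|w_j(x)|\ge2c_0\rho_{ij}\quad\text{for every }x\in B\text{ and every }j .$$

Suppose first that some $w_j$ is negative on $B$. Put $\rho=\rho_{ij}$, which is smaller than $1$ by (3.2). Every input $x\in B$ with $0<t_i(x)<c_0\rho$ satisfies $s_j(x)\le-c_0\rho$, and so it corrects $s_j$.

Suppose next that all the $w_j$ are positive on $B$, and put $\rho=\theta_i$. Every input $x\in B$ with $-c_0\rho<t_i(x)<0$ satisfies $s_j(x)\ge c_0\rho_{ij}$ for all $j$, so it is wrongly accepted. For the corrected unit we have $c_0\rho_{ij}\le s_j(x)\le\rho$, hence $\rho_{ij}\le\rho/c_0<1$.

In both cases, by (3.1), there is an event of probability at least $c\rho$ on which $1/\Psi_i$ increases by at least $c/\rho$. Since $\rho\ge\Psi_i$, on this event $\Psi_i$ decreases by at least $c\Psi_i^2/\rho$. Combining this with Step 3,
$$\mathbb E\Psi_i(S')\le\Psi_i-c\Psi_i^2+C\theta^3 .\tag{3.4}$$
If $\theta_i=0$, (3.4) follows from Step 3 alone.

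Summing (3.4) over $i$, we see that $\sum_i\Psi_i$ decreases on average by at least $c\theta^2$. Choose $\kappa$ so small that the terms $C\theta^2$ in (3.3) cancel at most half of this decrease. Then choose $\delta$ so that $L<\delta$ implies our smallness assumptions. This gives the first inequality.

The second holds because $\mathcal E\le C\theta+C\sum_jv(s_j)$. The third holds because, by Step 1 and (3.2), $\mathbb E\Delta\le C\theta^2+C\sum_jv(s_j)^{1+1/d}$. $\diamond$

## 4 – Proofs of the main results

**Lemma 4.1.** *Let $O\subset X$ be an open set which meets every nonempty closed invariant set. Then there are $N$ and $\alpha>0$ such that, from every state, the process visits $O$ within $N$ steps with probability at least $\alpha$.*

**Proof:** Fix a state. For almost every input, the next state depends continuously on the current one at that state. Indeed, ties between different vectors have probability $0$, and ties between equal vectors do not matter because states are unordered.

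By Fatou's lemma and induction, the probability $h_N(S)$ of visiting $O$ within $N$ steps is lower semicontinuous. The set on which all the $h_N$ vanish is closed, invariant and disjoint from $O$, so it is empty. The increasing open sets $\{h_N>0\}$ therefore cover the compact space $X$. Hence some $h_N$ is positive everywhere, and it has a positive minimum. $\diamond$

**Proof of Theorem 1.1.a:** Since $K$ has at most $m$ facets, some circumscribed state is correct. By Proposition 2.1, every nonempty closed invariant set contains a correct state. So Lemma 4.1 applies to $O=\{L<\delta/2\}$.

Put $W_n=\min\{L(S_n),\delta\}$, which is a supermartingale by Lemma 3.1. If $W_0<\delta$, then $\mathbb EW_N\le W_0-cW_0^2$. If $W_0=\delta$, stopping at the first visit to $O$ gives $\mathbb EW_N\le\delta-\alpha\delta/2$. Hence, with a smaller $c$, for every initial state
$$\mathbb EW_N\le W_0-cW_0^2 .$$
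By the Markov property and Jensen's inequality, $a_n=\mathbb EW_{nN}$ satisfies $a_{n+1}\le a_n-ca_n^2$, so $a_n\le1/(cn)$. Since $\mathbb EW_n$ is nonincreasing and $\mathcal E(S_n)\le CW_n$, the error estimate follows. By the supermartingale convergence theorem, $W_n\to0$ almost surely.

It remains to show that the state itself converges. By concavity, $W_n^{1/d}$ is a supermartingale, whose conditional decrease is at least $cW_n^{1+1/d}$ when $W_n<\delta$. Therefore
$$\sum_n\mathbb E\big(W_n^{1+1/d}\chi_{\{W_n<\delta\}}\big)<\infty .$$
By Lemma 3.1, the steps taken while $W_n<\delta$ have finite total length almost surely. These are all but finitely many steps. So $S_n$ converges, and $L$ vanishes at its limit. $\diamond$

**Proof of Theorem 1.1.b:** In this case there is no correct state. By Proposition 2.1 and Lemma 4.1, every neighborhood of a circumscribed state is visited infinitely often almost surely. Using a countable base, we obtain the claim about limit points.

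For the other claim we use Doeblin's theorem ([MT], chapter 16). It states that if, for some $n$, the $n$–step laws from all the states dominate one nonzero measure, then there is a unique stationary law, and convergence to it in total variation is exponential and uniform.

We first find a circumscribed state with $m$ distinct loose units. The cone $K^*$ has more than $m$ extreme rays. Choose $m$ of them, and approximate them by $u_1,\dots,u_m\in\mathcal G$ so closely that no $u_j$ lies in the cone generated by the others. By separation, there is a vector $z_j$ with $\langle u_j,z_j\rangle<0\le\langle u_l,z_j\rangle$ for $l\ne j$. Adding a multiple of $\hat o$, where $o\in\operatorname{int}K$, we get $\langle u_j,z_j\rangle=0<\langle u_l,z_j\rangle$. Perturbing the contact point of $u_j$ in the direction $z_j$ shows that $u_j$ is loose.

Next, choose inputs $x_j\notin K$ close to the points at which the $u_j$ are loose, with $u_j(x_j)>0$ very small. The inputs $x_1,\dots,x_m$ correct $u_1,\dots,u_m$ in turn. The same is true for nearby inputs, and for the states in a neighborhood $O$ of $(u_1,\dots,u_m)$.

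Where $0<s(x)<1$, the map $x\mapsto s'=P_xs$ is a local diffeomorphism which depends smoothly on $s$, since $\hat x$ is the normalization of $s-\langle s,s'\rangle s'$. Thus, if $O$ is small enough, the $m$–step laws from all the states in $O$ dominate a fixed positive multiple of the volume on a fixed open set.

We may also assume that all the states in $O$ accept a fixed ball in $K$. Then the process stays at such a state with probability at least $c$ per step. By Lemma 4.1, from every initial state $S_N\in O$ with probability at least $\alpha c^N$. Doeblin's condition therefore holds with $n=N+m$. $\diamond$

**Proof of Corollary 1.2:** The probability of freezing in a state whose error exceeds $\varepsilon$ is at most $\sum_j\rho/(2j^2)<\rho$.

The open set $O=\{\mathcal E<\varepsilon/2\}$ contains every correct state and at least one circumscribed state, so Lemma 4.1 applies to it. A state in $O$ passes the $j$–th test with probability at least
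$$(1-\varepsilon/2)^{n_j}\ge(1-\varepsilon)^{n_j/2}\ge c/j,$$
where $c=c(\varepsilon,\rho)>0$. Hence, given the past at the start of the $j$–th test, the network freezes in one of the tests $j,\dots,j+N$ with probability at least $\alpha c/(j+N)$. The sum of these bounds over consecutive blocks of tests diverges, so the network freezes almost surely. $\diamond$

## 5 – Concluding remarks

The rate in Theorem 1.1.a cannot be improved. Assume that $V$ and the density of $\nu$ are bounded, and that $t_1$ is not a unit of $S_0$. Every unit which has moved vanishes at one of the inputs, so its distance from $t_1$ at time $n$ is at least $\min_{l\le n}|t_1(x_l)|$. Hence $W_n\ge c/n$ with probability at least $1/2$. Since $L$ changes only after a mistake, Lemma 3.1 gives $\mathcal E\ge cL$ when $L<\delta$, and by compactness $\mathcal E\ge c$ elsewhere. Therefore $\mathbb E\mathcal E(S_n)\ge c/n$.

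Because the upper bound is uniform in the initial state, it also covers a teacher who errs independently with probability $0<p\le1/2$. Conditioning on the time since the last wrong label gives, for a polytope with at most $m$ facets,
$$\limsup_{n\to\infty}\mathbb E\mathcal E(S_n)\le\sum_{l\ge0}p(1-p)^l\frac{C}{l+1}\le C'p\log\frac1p .$$

Two quantitative questions remain. The constants in Lemma 4.1 come from compactness, so we have no useful estimate of how the time needed to leave a bad configuration depends on $d$ and $m$. Also, in case (b) we do not know whether the mean error under the stationary law tends to $0$ as $m\to\infty$. If it does, a wide network approximates every convex body on average without any stopping rule.
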